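# ADMM with a Small Penalty Fails to Identify the Rank on an Open Set of Matrix Completion Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid solvers for nuclear norm penalized least squares run the Alternating Direction Method of Multipliers (ADMM) until it has found the rank of its limit, and then switch to a fixed rank method. The rank is known to be found in finitely many steps if the limit is nondegenerate, and this is usually regarded as the generic case. We prove that it is not generic for matrix completion. For every regularization weight and every ADMM penalty $\beta<3/5$, there is an open set of $4\times3$ completion problems on which ADMM, started at zero, converges to a solution of rank two while its iterates switch between ranks two and three forever. Each of these problems also has nondegenerate solutions. For the same penalties, on noisy $n\times n$ completion with random sampling of constant average degree, the rank of the iterates exceeds that of the limit by $\Omega(n)$ infinitely often, with probability tending to one.

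## Introduction

A standard way to estimate a low rank matrix from linear measurements $b$ is the Nuclear Norm penalized Least Squares problem (NNLS)

$$\min_X\ F(X)=\tfrac12\|\mathcal A(X)-b\|^2+\lambda\|X\|_* .\tag{1}$$

In matrix completion, $\mathcal A$ reads the entries in a set $\Omega$. Zhou et al. (2016) solve (1) in two phases: ADMM determines the rank, and a Riemannian method finishes on the manifold of that rank. Their Theorem 3 says that the ADMM iterates eventually have the rank of their limit $X^*$, provided $0$ is in the relative interior of $\partial F(X^*)$. They consider this hypothesis mild, and their experiments are all on matrix completion.

Identification theorems with this hypothesis are well established (Hare and Lewis 2004; Liang et al. 2015). Recent versions cover semidefinite programming (Kang, Jiang, and Yang 2026; Jiang 2026). The usual justification is that nondegeneracy is generic (Alizadeh, Haeberly, and Overton 1997; Drusvyatskiy and Lewis 2011). Kang, Jiang, and Yang also report that ADMM often selects a nondegenerate solution when there are many solutions.

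Without the hypothesis, the eventual ranks can still be confined to an interval (Fadili, Malick, and Peyré 2018), and identification theory has been extended to degenerate primal-dual problems (Díaz et al. 2026). Examples of failed identification are given by Poon, Liang, and Schönlieb (2018) and Qin and Liang (2025). They use data tuned to be degenerate.

It is therefore natural to expect that Theorem 3 of Zhou et al. holds for almost every $b$ with no hypothesis on the limit. We disprove this. To our knowledge, ours is the first example of failed rank identification that survives all small perturbations of the observations.

The solutions of our problems form a segment, and ADMM converges to one of its endpoints. The mechanism resembles stick-slip motion. In rank two the iterates spiral, as is familiar for ADMM (Boley 2013; Poon and Liang 2019). The spiral decays more slowly than the drift toward the endpoint, so it eventually activates a third singular value. The steps in rank three damp the spiral, and the cycle repeats at a smaller scale.

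## Preliminaries

### ADMM for Matrix Completion

Let $P=\mathcal A^*\mathcal A$, which is an orthogonal projection, and let $B=\mathcal A^*b$. After dividing $b$ and the iterates by $\lambda/\beta$, we may assume $\lambda=\beta$. Let $\operatorname{svt}$ replace each singular value $\sigma$ by $(\sigma-1)_+$. The iteration of Zhou et al. is

$$\begin{aligned}X^{(k+1)}&=\operatorname{svt}(Y^{(k)}-\Lambda^{(k)}/\beta),\\ Y^{(k+1)}&=(P+\beta)^{-1}(B+\Lambda^{(k)}+\beta X^{(k+1)}),\\ \Lambda^{(k+1)}&=\Lambda^{(k)}-\beta(Y^{(k+1)}-X^{(k+1)}).\end{aligned}$$

Put $a=1/(1+\beta)$, $\bar a=1-a$ and $Z_k=Y^{(k)}-\Lambda^{(k)}/\beta$. For $k\ge1$ we have $\Lambda^{(k)}=PY^{(k)}-B$. Substitution gives the usual Douglas–Rachford form

$$Z_{k+1}=\operatorname{svt}(Z_k)+aP\big(B+Z_k-2\operatorname{svt}(Z_k)\big),\qquad k\ge1.\tag{2}$$

The zero start gives $Z_1=2aB$. The rank of $X^{(k+1)}$ is the number of singular values of $Z_k$ above $1$.

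We write $|\cdot|$ for the Frobenius norm, $W_+$ for the positive semidefinite part of a symmetric matrix $W$, and $\operatorname{Diag}W$ for its diagonal part. A superscript $+$ denotes the next iterate.

### Assumptions

Theorem 3 of Zhou et al. makes two assumptions on the limit.

**A.1** The rank of $X^*$ is small compared with its dimensions.

**A.2** $0\in\operatorname{ri}\partial F(X^*)$.

A.1 can always be arranged by adding unobserved rows and columns, which stay zero. For A.2, known genericity results give the following.

**Proposition 1.** *Fix $\mathcal A$ and $\lambda$. For almost every $b$, some solution of (1) satisfies A.2.*

*Proof.* For a proper convex function $f$ and almost every $b$, any minimizer $y$ of $f-\langle b,\cdot\rangle$ satisfies $b\in\operatorname{ri}\partial f(y)$ (Drusvyatskiy and Lewis 2011). Take for $f$ the function $\frac12\|y\|^2$ restricted to $\|\mathcal A^*y\|_2\le\lambda$. Relative interiors commute with linear maps. Hence $b-y=\mathcal A(X)$ for some $X$ in the relative interior of the normal cone to the spectral ball at $\mathcal A^*y$. This $X$ solves (1). Its rank is the number of singular values of $\mathcal A^*y$ equal to $\lambda$, which is A.2. ∎

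So ADMM identifies the rank for almost every $b$ for which the solution is unique. We show that uniqueness cannot be dropped.

## Failure of Rank Identification

Number the rows $0,\dots,3$ and the columns $0,1,2$. Observe the six starred entries of

$$\begin{pmatrix}*&*&?\\?&*&?\\ *&?&*\\ *&?&?\end{pmatrix}.\tag{3}$$

**Theorem 2.** *Let $\lambda>0$ and $0<\beta<3/5$. There are a nonempty open set $\mathcal U\subset\mathbb R^6$ and an integer $L$ such that the following holds for the pattern (3) and every $b\in\mathcal U$, when ADMM is started at zero or sufficiently near zero.*

1. *$X^{(k)}$ converges R-linearly to a solution of rank two.*
2. *From some time on, every $2L$ consecutive iterates include one of rank two and one of rank three.*
3. *Problem (1) has other solutions that satisfy A.2.*

The bipartite graph of (3) is a tree, so it occurs many times in sparse random patterns.

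**Corollary 3.** *Fix $\lambda,d,\sigma>0$ and $0<\beta<3/5$. Take $n\times n$ matrices with uniformly bounded entries. Observe each entry independently with probability $d/n$, with independent $\mathcal N(0,\sigma^2)$ noise. There is $c>0$ such that, with probability $1-O(1/n)$, ADMM started at zero satisfies*

$$\operatorname{rank}X^{(k)}\ge\operatorname{rank}X^*+cn$$

*at least once in every sufficiently late window of $2L$ iterations.*

*Proof.* Call a component of the sampling graph good if, under some labeling, it is the pattern (3) with data in $\mathcal U$. The tree has seven vertices and six edges. The expected number of good components is therefore at least a constant times $n^7(d/n)^6(1-d/n)^{7n}=\Omega(n)$.

Resampling one entry changes this number by at most two, and changes it with probability at most $2d/n$. By the Efron–Stein inequality its variance is $O(n)$. So there are $\Omega(n)$ good components with probability $1-O(1/n)$.

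Iteration (2) stays block diagonal over the components, and ADMM converges on each block. By lower semicontinuity, each block eventually has at least the rank of its limit. Each good block exceeds that rank once in every late window. Averaging over the window proves the claim. ∎

## The Construction

This section proves Theorem 2. The bound on $\beta$ means $5/8<a<1$. We first study a planar map that describes the final oscillation. We then build instances on which ADMM reaches that oscillation from zero.

### A Planar Stick-Slip Map

Let $q_*=(1+\sqrt{2a-1})/2$. Then $q_*>3/4$ and

$$\bar a=2q_*(1-q_*),\qquad q_*-\bar a=q_*(2q_*-1),\qquad q_*-a=(1-q_*)(2q_*-1).$$

For $q,\rho$ near $q_*$ define

$$\nu=1-\frac{q^2}{a},\qquad \Theta=\frac{\rho-\bar a}{\rho-a},\qquad s(\rho)=\frac{a-2\rho(1-\rho)}{(1-\rho)(\rho-\bar a)}.$$

At $q=\rho=q_*$ we have $\nu=(1-q_*)^2/a$, $\beta\Theta=2q_*^2/a$ and $s(\rho)=(2q_*-1)/(q_*(1-q_*))$. We keep $q,\rho$ in a neighborhood of $q_*$ on which

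$$\rho>\max(a,3/4),\qquad 0<\nu<1/10,\qquad 0<\beta\Theta<2,\qquad s(\rho)>2.\tag{4}$$

Consider the continuous map

$$\Psi(x,y)=\begin{cases}\left(\dfrac{\bar a+2q^2}{\rho}x-y-1,\ \dfrac{q^2}{\rho^2}x\right),&x\le0,\\[2ex] \left(\dfrac{1+\bar a}{\rho}x-y-1,\ \dfrac{\bar a}{\rho^2}x\right),&x\ge0.\end{cases}$$

The first branch will correspond to rank two and the second to rank three. Put $\alpha=\bar a/(\rho-\bar a)\in(0,1)$. Let $\Sigma$ be the segment from $(0,\alpha)$ to $(-1-\alpha,0)$.

**Lemma 4.** *There is $q<q_*$, arbitrarily near $q_*$, with the following property. For every $\rho<q$ sufficiently near $q$, there are a compact set $\mathcal K\subset\mathbb R^2$ and an integer $L$ such that*

$$\Sigma\cup\Psi^L(\mathcal K)\subset\operatorname{int}\mathcal K,$$

*and every orbit starting in $\mathcal K$ has both $x>0$ and $x<0$ among its first $L$ points.*

*Proof.* First take $\rho=q$. Put

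$$c=\frac{\bar a+2q^2}{q},\qquad m=\frac{\bar a}{q^2},\qquad e=\frac{(1-q)(q-\bar a)}{q^2}.$$

The two branches become $(cx-y-1,\,x)$ and $((1+m+e)x-y-1,\,mx)$. The first preserves

$$\mathcal E(x,y)=x^2+y^2-cxy+x+y.$$

The branches agree at $x=0$. Hence on the second branch $\mathcal E\circ\Psi-\mathcal E=x\,R(x,y)$, where $R$ is affine and depends continuously on $q$.

At $q=q_*$ we have $c=2$, $m<2/3$, $0<e<1/6$ and

$$\mathcal E=(x-y-\tfrac12)^2+2x-\tfrac14,\qquad R=2e(x-y-\tfrac12)+e^2x-2(1-m).$$

On $\{\mathcal E\le2,\ x\ge0\}$ this gives $x\le9/8$ and $R\le\frac12+\frac1{32}-\frac23<0$. These sets are uniformly bounded for $0\le c\le2$, because

$$\mathcal E\ge(y-cx/2+\tfrac12)^2+(1+c/2)x-\tfrac14.$$

So $R<0$ and $x<2$ still hold on them when $q$ is slightly below $q_*$. For such $q$ we have $c=2\cos\theta<2$. Choose $q$ so that $\theta/\pi$ is irrational.

The set $\mathcal K_0=\{\mathcal E\le2\}$ is now a filled ellipse, and $\mathcal E$ does not increase along orbits in it. Its boundary crosses the line $x=0$, and the first branch acts on this boundary as an irrational rotation. Every orbit starting on the boundary therefore reaches $x>0$, where $\mathcal E$ strictly decreases. By compactness, $\Psi^L(\mathcal K_0)\subset\operatorname{int}\mathcal K_0$ for some $L$. Also $\Sigma\subset\operatorname{int}\mathcal K_0$, since $\mathcal E$ is convex and equals $\alpha+\alpha^2<2$ at both ends of $\Sigma$.

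Both inclusions persist when $\rho$ is slightly below $q$. The first branch then has eigenvalues $(q/\rho)\exp(\pm i\theta)$. In a suitable norm it multiplies the distance to its fixed point by $q/\rho>1$. That point is close to $-(1,1)/(2-c)$, far from $\Sigma$. Take an open ball $\mathcal B$ around it, in this norm, whose closure misses $\Sigma$ and lies in $\{x<0,\ y<0\}$.

No point outside $\mathcal B$ is mapped into $\overline{\mathcal B}$: the first branch expands, and the second produces $y\ge0$. So $\mathcal K=\mathcal K_0\setminus\mathcal B$ satisfies the required inclusions.

Orbits from $\mathcal K$ are bounded, so they cannot follow the first branch forever. The second branch has eigenvalues $1/\rho>1$ and $\bar a/\rho<1$. A bounded orbit following it forever would converge to its fixed point. That point has $x$ close to $1/e>5$ and lies outside $\mathcal K_0$, which is impossible. Thus both strict signs of $x$ occur. By compactness they occur within a bounded time, and we replace $L$ by a sufficiently large multiple. ∎

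Fix this $q$, fix an admissible value $\rho_0<q$, and put $s=s(\rho_0)>2$. The value of $\rho$ will be slightly above $\rho_0$.

### The Instances

Regard a $3\times3$ matrix as a $4\times3$ matrix with zero last row. Place $2\times2$ matrices in rows and columns $1,2$, which we call the *core*. Let $e_{ij}$ be the matrix units and $I$ the $3\times3$ identity.

ADMM is equivariant under rotations of the rows. After rotating rows $0$ and $3$ by a small angle $\varphi$, we may take $P$ to be the projection onto the span of

$$e_{00},\quad e_{11},\quad e_{22},\quad e_{30},\quad e_{20},\quad \cos\varphi\,e_{01}+\sin\varphi\,e_{31}.$$

We use the data $B=P(S+\beta I)$, where $S\succeq0$ is a symmetric $3\times3$ matrix. In the original rows the observations are

$$\begin{gathered}(b_{00},b_{30})=(S_{00}+\beta)(\cos\varphi,-\sin\varphi),\qquad b_{01}=S_{01}\cos\varphi,\\ b_{20}=S_{02},\qquad b_{11}=S_{11}+\beta,\qquad b_{22}=S_{22}+\beta.\end{gathered}\tag{5}$$

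Thus $\varphi$ and the five entries of $S$ other than $S_{12}$ are local coordinates on the whole data space $\mathbb R^6$. Every $S'\succeq0$ that shares these five entries solves (1), because $PS'-B=-\beta I$ and $I\in\partial\|S'\|_*$.

We take $S$ of rank two:

$$S=Q(se_{00}+hN)Q^T,\qquad Q=\exp(\varepsilon G),\qquad G=\sum_{i=1}^2\gamma_i(e_{i0}-e_{0i}).$$

Here $N\succeq0$ is a core matrix of rank one, and $h,\varepsilon$ are small.

Change frame by $Z\mapsto\operatorname{diag}(Q,1)^TZQ$. This fixes $I$ and replaces $P$ by

$$P_\varepsilon=P+\varepsilon(P\mathcal G-\mathcal GP)+O(\varepsilon^2),\qquad \mathcal GZ=\operatorname{diag}(G,0)Z-ZG.$$

In the new frame put $E=Z-se_{00}-I$ and $D=\operatorname{svt}(Z)-se_{00}$. Since $P_\varepsilon I=I$, iteration (2) becomes

$$E^+=D+aP_\varepsilon(hN+E-2D).\tag{6}$$

### Local Expansion

Write $E=W+C$, where $W$ is the symmetric part of the core of $E$. The projection $P$ preserves this orthogonal splitting and acts on $W$ as $\operatorname{Diag}$. Define $J$ on the $C$ part by the following multipliers, for $i=1,2$.

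| Direction | Multiplier |
|---|---|
| $e_{00}$, $\ e_{0i}+e_{i0}$ | $1$ |
| $e_{0i}-e_{i0}$ | $s/(s+2)$ |
| $e_{30}$ | $s/(s+1)$ |
| $e_{3i}$, $\ e_{12}-e_{21}$ | $0$ |

The remainder in the next lemma vanishes with $C$. Kang, Jiang, and Yang (2026) use a remainder of this kind for the semidefinite projection.

**Lemma 5.** *For small $E$,*

$$D=W_++JC+O(|C||E|).$$

*The two smaller singular values of $Z$ are $1+\lambda_i(W)+O(|C||E|)$. The constants are locally uniform in $s$.*

*Proof.* Let $E_c$ be the core of $E$ and $E_o=E-E_c$. The numbers $1+s,1,0$ are distinct. The implicit function theorem therefore gives orthogonal $U,V$ with $U^TZV=\operatorname{diag}(\sigma_1,I_2+E')$. Their logarithms have zero core and size $O(|E_o|)$. Consequently $E'=E_c+O(|E_o|^2)$.

The leading term $(\sigma_1-1)u_1v_1^T$ of $\operatorname{svt}(Z)$ is analytic and equals $se_{00}$ whenever $E_o=0$. First order perturbation of the leading singular triple shows that its derivative at $E=0$ is $E\mapsto JC$. So it equals $se_{00}+JC+O(|E_o||E|)$. The other terms sum to $\operatorname{svt}(I_2+E_c)+O(|E_o||E|)$.

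The polar decomposition of $I_2+E_c$ consists of a rotation by an angle $O(|E_c-W|)$ and the symmetric factor $I_2+W+O(|E_c-W||E|)$. Both claims follow, since $\operatorname{svt}$ and singular values are Lipschitz. ∎

At $\varepsilon=0$, the linear part of (6) acts on $C$ as $T=J+aP(1-2J)$. Call the entries $(0,i),(i,0),(3,i)$ *channel $i$*. The two channels are invariant under $T$, and the remaining eigenvalues of $T$ lie in $[0,a]$.

Let $\kappa=1/(s+2)<1/4$. In channel 2, and in channel 1 when $\varphi=0$, the entry $(3,i)$ has eigenvalue zero. Of the other two entries, one is observed and one is not. Let $-g$ be the unobserved entry and $f-g$ the observed one. Then $T$ acts as

$$g^+=g-\kappa f,\qquad f^+=ag+\bar a(1-2\kappa)f.\tag{7}$$

Its characteristic polynomial is $\chi(z)=(z-1)(z-\bar a(1-2\kappa))+a\kappa$. The choice of $s$ makes $\rho_0$ a root. The other root is $1-\rho_0+\bar a(1-2\kappa)\in(0,5/8)$. Since $\chi(1-2\kappa)=a\kappa(4\kappa-1)<0$, we also have $\rho_0>1-2\kappa$.

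For general $\varphi$, the matrix determinant lemma gives the characteristic polynomial of channel 1 as

$$\cos^2\varphi\ z\chi(z)+\sin^2\varphi\,(z-1)(z-1+2\kappa)(z-a).$$

For small $\varphi\ne0$ this is negative at $z=\rho_0$. Hence $T$ has a simple, strictly dominant eigenvalue $\rho\in(\rho_0,q)$, with eigenvector in channel 1.

Finally we compute how $C$ drives $W$. The $W$ part of $\mathcal GC$ is

$$H(C)=\gamma\,p(C)^T+p(C)\gamma^T,\qquad p(C)_i=\tfrac12(C_{0i}+C_{i0}),$$

and $H(JC)=H(C)$. The $W$ part of $a(P\mathcal G-\mathcal GP)(1-2J)C$ is therefore

$$\mathcal LC=-a\operatorname{Diag}H(C)+H(C)-H(TC).\tag{8}$$

### Rank One Phase

Consider the *truncated iteration*, which starts at $Z_1=2aB$ and replaces $\operatorname{svt}$ by its leading term. For $\varepsilon=h=0$ its orbit is $Z_k=\operatorname{diag}(t_k,z_k,z_k)$, where

$$t_k=1+s+(2a-1)(s-1)\bar a^{k-1},\qquad z_k=1-(2a-1)a^{k-1}.$$

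The truncated map is analytic near this orbit and its limit. Its derivative at the limit is $(W,C)\mapsto(a\operatorname{Diag}W,TC)$, which has spectral radius $\rho$.

Fix $\bar\rho>\rho_0$ with $\bar\rho^2<\rho_0$ and $a\bar\rho^2<\rho_0^3$. Take $\varphi$ so small that $\rho<\bar\rho$. For small complex $(\varepsilon,h)$ the truncated map has a fixed point

$$E^\flat=h\operatorname{Diag}N/\beta+O\big(|h|(|\varepsilon|+|h|)\big).$$

In a suitable norm, the map is a $\bar\rho$-contraction on a complex ball around $E^\flat$. The orbit enters that ball after a fixed number of steps. So $E_k-E^\flat$ is holomorphic in $(\varepsilon,h)$ and is $O(\bar\rho^k)$ on a fixed polydisc. Cauchy's estimates give

$$E_k=E^\flat+E_k^0+\varepsilon E_k^1+\varepsilon^2E_k^2+O\big((|\varepsilon|^3+|h|)\bar\rho^k\big),\tag{9}$$

where $E_k^0=O(a^k)$ is the error of the diagonal orbit and $E^1_k,E^2_k=O(\bar\rho^k)$.

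The coefficient $E_k^1$ is linear in $\gamma$. At $h=0$, changing the sign of row and column $i$ amounts to changing the sign of $\gamma_i$. Hence the $\gamma_i$ term of $E^1_k$ lies in channel $i$. In particular $E^1_k$ has no $W$ part.

At $h=0$, the nonlinear terms of the recursion are holomorphic in $\varepsilon$ and are $O(\bar\rho^{2k})$. Put $\rho_1=\max(a,\bar\rho^2)<\rho_0$. Comparing coefficients gives

$$E_{k+1}^1=TE_k^1+O(\rho_1^k),\qquad W_{k+1}^2=a\operatorname{Diag}W_k^2+\mathcal LE_k^1+O(\rho_1^k),$$

where $W^2_k$ is the $W$ part of $E^2_k$. It follows that

$$\rho^{-k}E_k^1\to C_*,\qquad TC_*=\rho C_*,\qquad \rho^{-k}W_k^2\to W_*:=(\rho-a\operatorname{Diag})^{-1}\mathcal LC_*.\tag{10}$$

We need the zero start to excite the slow mode with a definite sign.

**Lemma 6.** *For small $\varphi\neq0$, we have $p(C_*)=(-A\gamma_1,0)^T$ with $A>0$ independent of $\gamma$.*

*Proof.* In channel 1, the limit in (10) is the spectral projection of a series that converges uniformly for $\varphi$ near $0$. It is thus continuous in $\varphi$, and it suffices to treat this channel at $\varphi=0$.

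Undo the change of frame by $Q$. Write the first order terms of the entries $(0,1)$ and $(1,0)$ of $Z_k$ as $\varepsilon s\gamma_1\xi_k$ and $\varepsilon s\gamma_1\zeta_k$. Then $(\xi_1,\zeta_1)=(2a,0)$. The corresponding entries of $E^1_k$ are $s\gamma_1(\xi_k-1,\zeta_k-1)+O(a^k)$.

Thresholding multiplies the symmetric part of this pair by $(t_k-1)/(t_k-z_k)$ and the skew part by $(t_k-1)/(t_k+z_k)$. In particular

$$\zeta^+=\frac{(t_k-1)(t_k\zeta+z_k\xi)}{t_k^2-z_k^2}.$$

In terms of $g=1-\zeta$ and $f=\xi-\zeta$, iteration (2) reads

$$g^+=g-\kappa_kf+\delta_k,\qquad f^+=ag+\bar a(1-2\kappa_k)f+2a\delta_k,$$

$$\kappa_k=\frac{1+z_k}{2(t_k+z_k)}\le\kappa,\qquad \delta_k=\frac{(1-z_k)(\xi+\zeta)}{2(t_k-z_k)}.$$

The functional $\ell=g-(1-\rho_0)f/a$ is a left eigenvector of (7). Therefore

$$\ell^+=\rho_0\ell+(\kappa-\kappa_k)\big(1-2\beta(1-\rho_0)\big)f+(2\rho_0-1)\delta_k.$$

Initially $f\ge0$, $\zeta\ge0$ and $\ell=2\rho_0-1>0$. These three inequalities imply $g>0$, $\xi\ge0$ and $\delta_k\ge0$. So they persist by induction, and $\ell^+\ge\rho_0\ell$.

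Thus $\rho_0^{-k}(g_k,f_k)$ tends to a nonzero eigenvector $(g,f)$ of (7) with $g>0$. On it $f=(1-\rho_0)g/\kappa<2g$. The symmetric part of $(\xi-1,\zeta-1)$ is $(f-2g)/2$, which is negative. ∎

Fix such a $\varphi$. Choose $\eta>1$ with $2/(\eta+1/\eta)^2=\nu$. By (4), $\eta-1/\eta>4$. Set

$$N_0=\begin{pmatrix}1/\eta&-1\\-1&\eta\end{pmatrix},\qquad \Gamma=\begin{pmatrix}\Gamma_{11}&1\\1&0\end{pmatrix},\qquad \Gamma_{11}=\frac{\eta-1/\eta}{\beta\Theta}>2.$$

By Lemma 6 we can choose $\gamma_1,\gamma_2>0$ with $H(C_*)=-\Gamma$. Then (8) and (10) give

$$\mathcal LC_*=a\operatorname{Diag}\Gamma-(1-\rho)\Gamma,\qquad W_*=\begin{pmatrix}\Theta\Gamma_{11}&1-1/\rho\\1-1/\rho&0\end{pmatrix}.$$

Let $N=(1-\iota)N_0$ with $\iota\ge0$ small. Put $M=\eta/\beta+1/3$ and

$$\widehat W_0=-MI_2+W_*+\operatorname{Diag}N/\beta.$$

At $\iota=0$ both diagonal entries equal $-1/3$, and $|1-1/\rho|<1/3$. So $\widehat W_0\prec0$ for small $\iota$.

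For a large integer $K$, define the scales

$$h=(2a-1)a^{K-1}/M,\qquad \varepsilon^2\rho^K=h,\qquad \omega=h/\varepsilon.$$

As $K\to\infty$, the quantities $\varepsilon$, $\omega$ and $\omega^2/h=\rho^K$ all tend to zero.

**Lemma 7.** *Fix a small $\iota$. For the true ADMM iteration started at zero, $(W_K/h,\ C_K/\omega)\to(\widehat W_0,C_*)$ as $K\to\infty$.*

*Proof.* Since $a\bar\rho^2<\rho^3$, the remainder in (9) is $o(a^k)$ uniformly for $k\le K$. For the truncated orbit and $k_0\le k\le K$, (9) and (10) give

$$\frac{W_k}{ha^{k-K}}=-MI_2+\vartheta W_*+a^{K-k}\frac{\operatorname{Diag}N}{\beta}+\text{error},\qquad \vartheta=(a/\rho)^{K-k}.$$

The error is arbitrarily small when $k_0$ and $K$ are large. Also $C_K/\omega\to C_*$. This proves the claim for the truncated orbit.

Since $a^{K-k}\le\vartheta\le1$, the main term is at most $-(1-\vartheta)MI_2+\vartheta\widehat W_0$. It is therefore uniformly negative definite. Moreover $|E_k|^2=O(a^{2k}+\varepsilon^2\rho^{2k})=O(a^k\rho^k)$ for $k\le K$.

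By Lemma 5, the second singular value of $Z_k$ is below $1$ for $k_0\le k\le K$, once $k_0$ and $K$ are large. For $k<k_0$ the same follows from $z_k<1$ by continuity. So the truncated and true orbits coincide up to time $K$. ∎

### Full Rank Phase

From now on measure $W$ in units of $h$ and $C$ in units of $\omega$. We have $|N+W-2W_+|\le3|W-N|$, because $N_+=N$. Hence (6) and Lemma 5 give

$$\begin{aligned}C^+&=TC+o(1)\,(|W-N|+|C|),\\ W^+&=W_++a\operatorname{Diag}(N+W-2W_+)+\mathcal LC+o(1)\,(|W-N|+|C|).\end{aligned}\tag{11}$$

Here $o(1)$ is $O(\varepsilon+\omega+\omega^2/h)$, uniformly on bounded sets.

By Lemma 7, for each fixed $j$ the state at time $K+j$ tends to $(\widehat W_j,\rho^jC_*)$. This is the orbit of (11) without error terms, started at $(\widehat W_0,C_*)$. Its first step is

$$\widehat W_1=a\operatorname{Diag}(N+\widehat W_0)+\mathcal LC_*.$$

At $\iota=0$, the diagonal entries of $\widehat W_1$ exceed $2(\rho-\bar a)-1/3>5/12$ and $a(\eta-1/3)>2$, or equal the latter. Its off-diagonal entry is $\rho-1$, of modulus below $1/4$. So $\widehat W_1\succ0$ for small $\iota$, and the rank jumps from one to three.

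As long as $\widehat W_1,\dots,\widehat W_{j-1}$ are positive definite, the recursion is affine and gives

$$\widehat W_j=N-\iota(e_{12}+e_{21})+\rho^j\Gamma-\bar a^{j-1}\Delta,\tag{12}$$

where $\Delta=\operatorname{Diag}(\bar aN+\bar a\Gamma-a\widehat W_0)\succ0$. At $\iota=0$ this equals

$$(1-\rho^{j-1})N_0+\rho^{j-1}\widehat W_1+(\rho^{j-1}-\bar a^{j-1})\Delta,$$

which is positive definite for every $j\ge1$. For $\iota>0$ the limit of (12) is indefinite. So there is a first index $j(\iota)\ge1$ at which $\widehat W_j$ is not positive definite, and $j(\iota)\to\infty$ as $\iota\downarrow0$.

### Oscillation Phase

Let $u=(\eta,1)^T/\sqrt{1+\eta^2}$. It spans the kernel of $N$, and $2u_1^2u_2^2=\nu$. Write $C=\mu C_*+C'$, with $C'$ in the complementary invariant subspace of $T$. Give that subspace a norm in which $\|T\|<\rho$.

Put $V=W-N-\mu\Gamma$ and

$$\begin{aligned}w_1&=2u_1u_2V_{12},&w_2&=u_1^2V_{11}+u_2^2V_{22},\\ w_3&=\mu\,u^T\Gamma u,&w_4&=u_2^2V_{11}-u_1^2V_{22}.\end{aligned}$$

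Note that $u^T\Gamma u>0$. Let $w=u^T(W-N)u=w_1+w_2+w_3$ and $v=(-w)_+$. Near $N$, uniformly in small $\iota$,

$$\lambda_{\min}(W)=w+O(|W-N|^2),\qquad W_+=W+v\,uu^T+O(|W-N|^2).\tag{13}$$

Insert (13) in (11), and for the moment omit $\mathcal LC'$ and the error terms. The result is

$$w_1^+=w_1+\nu v,\qquad w_2^+=\bar aw_2-(2a-1)(1-\nu)v,\qquad w_3^+=\rho w_3,\qquad w_4^+=\bar aw_4.$$

For $\mu>0$ define

$$\Phi=\frac{(1-\rho)(\rho-\bar a)}{\rho}w_3,\qquad x=\frac{\rho w}{\Phi},\qquad y=\frac{\bar aw_1+w_2+\bar aw_3/\rho}{\Phi}.$$

Using $q^2=a(1-\nu)$, we obtain $\Phi^+=\rho\Phi$ and

$$w^+=(1+\bar a)w+(1-2q^2)v-\Phi y-\Phi,\qquad (\Phi y)^+=\bar aw+(\bar a-q^2)v.$$

These equations say exactly that $(x,y)^+=\Psi(x,y)$.

**The trap.** With $\mathcal K$ and $L$ from Lemma 4, consider

$$\mathcal T=\{(x,y)\in\mathcal K,\quad |w_4|\le\mu,\quad \|C'\|\le\delta\mu,\quad 0<\mu\le\mu_0\}.$$

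Follow the true iteration for $L$ steps from $\mathcal T$. In each step, $(x,y)$ is mapped by $\Psi$ and $w_4/\mu$ is multiplied by $\bar a/\rho$, up to errors $O(\delta+\mu_0)+o(1)$. The ratio $C'/\mu$ is mapped by the contraction $T/\rho$ up to $o(1)$, and $\mu^+/\mu=\rho+o(1)$.

The inclusions and signs in Lemma 4 hold with uniform margins, by compactness. We can therefore fix small $\delta,\mu_0$, independent of $\iota$, so that the following holds for all large $K$. The $L$ steps map $\mathcal T$ into itself and reduce $\mu$ by a fixed factor. During these steps $x$ takes a positive and a negative value, both bounded away from zero.

By Lemma 5 and (13),

$$\frac{\sigma_3(Z)-1}{h}=w+\big(O(\mu_0)+o(1)\big)\mu,$$

while $\sigma_2(Z)>1$. For small $\mu_0$ and large $K$, the two values of $x$ thus give ranks three and two respectively.

An orbit that enters $\mathcal T$ therefore shows both ranks in every later window of length $2L$. It also has $|W-N|+|C|=O(\mu)\to0$ geometrically, so $X^{(k)}$ converges R-linearly to the rank two solution $S$.

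**Entry into the trap.** Along (12) we have $C'=0$, $\mu=\rho^j$, $w_1=-2u_1u_2\iota$ and $w_2,w_4=O(\bar a^j)$. By (13),

$$\lambda_{\min}(\widehat W_j)=w_1+w_3+O(\bar a^j+\iota^2+\rho^{2j}).$$

This is positive at $j(\iota)-1$ and nonpositive at $j(\iota)$. Hence, as $\iota\downarrow0$, the ratio $-w_1/w_3$ at time $j(\iota)$ approaches the interval $[1,1/\rho]$. At the same time $w_2/\mu$, $w_4/\mu$ and $\mu$ tend to zero.

The states with $w_2=0$ and $-w_1/w_3\in[1,1/\rho]$ have $(x,y)\in\Sigma\subset\operatorname{int}\mathcal K$. So we can fix $\iota>0$ for which the limiting orbit enters the interior of $\mathcal T$. We then fix $K$ so large that the true orbit is in the interior of $\mathcal T$ at time $K+j(\iota)$. This determines an instance $b^0$ satisfying claims 1 and 2.

**Openness.** The null vector of $S$ is $Q(0,u_1,u_2)^T$. Its last two entries are nonzero when $\varepsilon$ is small, so $\partial\det S/\partial S_{12}\ne0$.

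For $b$ near $b^0$, formula (5) determines $\varphi$ and five entries of $S$. The implicit function theorem determines $S_{12}$ from $\det S=0$. The resulting $S$ is positive semidefinite of rank two. With $h$ and $\varepsilon$ fixed, its eigendecomposition determines $s,\gamma,N$ continuously.

Write the iteration for $b$ in its own frame, centered at its own $N$. Estimates (11) and (13) remain valid with slightly changed $T$, $\mathcal L$ and $u$. These changes add an arbitrarily small multiple of $|W-N|+|C|$ to the errors. So the same trap works for all $b$ near $b^0$, with the same $L$.

Entry into the interior of the trap at a fixed finite time is an open condition on $b$ and on the starting point. This proves claims 1 and 2 on a neighborhood $\mathcal U$ of $b^0$.

Finally, moving $S_{12}$ slightly in the direction that increases the determinant gives a positive definite solution. The nuclear norm is differentiable at matrices of full column rank, so this solution satisfies A.2. This proves claim 3 and completes the proof of Theorem 2. ∎

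**Remark.** The set of failing starting points has nonempty interior. For $b\in\mathcal U$, Gaussian initialization therefore also fails with positive probability.

## Conclusion

In the rank identification theorem of Zhou et al., nondegeneracy of the limit can be replaced by genericity of $b$ together with uniqueness of the solution. For $\beta<3/5$ it cannot be replaced by genericity alone, even for matrix completion with six observations. Nor is it enough that a nondegenerate solution exists.

We give no estimate of the size of $\mathcal U$. Corollary 3 concerns sparse sampling, below the level needed for exact recovery. We leave open whether identification is generic for $\beta\ge3/5$.
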